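# The exact number of operators in optimality conditions without continuity, for convex approximations in finite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the first-order necessary condition of Khanh and Tuan, the operator taken from an approximation depends on the tangent direction. We determine how many operators are needed to serve all directions at once, for problems with $n$ variables, $m\ge2$ objectives, a convex constraint set with nonempty interior and a closed convex approximation. Suppose that the approximation is bounded and approximates a selection whose discontinuities have codimension $c\le n$. Then the worst case over all ordering cones is $1$ if $c\ge\min\{m,n\}$, is $2$ if $c=m-1<n$, and is $\lceil n/c\rceil$ if $c\le m-2$. The same numbers are exact for bounded strong approximations of continuous images of upper semicontinuous multifunctions whose values are compact $(c-2)$-connected neighborhood retracts. With an unbounded approximation, one line of discontinuities can already force two operators. For the Pareto cone, with $c<m$ and $n\ge m(m+1)/2$, the worst case is $m-c+1$.

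**Key words.** Approximations and strong approximations, multiplier rules, weak efficiency, firm efficiency, discontinuous data, lower bounds

**Mathematics Subject Classification:** 90C29, 49J52, 90C46, 52A35

## 1. Introduction and preliminaries

At a solution of a smooth problem, one linear operator rules out descent in all feasible directions, and separation then produces a multiplier. A generalized derivative replaces this operator by a set of operators. The approximations of Jourani and Thibault [9] are such sets, and they exist even for discontinuous mappings. Khanh and Tuan applied them to vector optimization [10] and extended them to multifunctions [11]; see [4, 12] for later developments. The necessary condition of [11] needs no continuity, but its operator changes with the direction. We ask how far this dependence can be removed.

Two extreme answers are known. For continuous data, rules with one operator from a compact convex set-valued derivative go back to Halkin [7, 8]. Sussmann [14] extended the method to multifunctions that can be approximated by continuous maps, and Fernández [3] showed that continuity cannot simply be omitted from the Lagrange rule. With no continuity at all, Carathéodory's theorem shows that $n+1$ operators from a compact approximation suffice. The refinements of that theorem by Fenchel and by Bárány and Karasev, see [1], lower the Carathéodory number by an additive term. We know of no published count for the cases in between.

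Throughout, $X=\mathbb R^n$ and $Y=\mathbb R^m$ are Euclidean, $m\ge2$, and $C\ne Y$ is a closed convex cone in $Y$ with nonempty interior. The set $S\subseteq X$ is convex with nonempty interior, and $F:X\to2^Y$ has nonempty values on $S$. The problem is

$$\text{(P)}\qquad \min F(x),\quad\text{subject to } x\in S.$$

We measure partial continuity by an integer $c$ with $1\le c\le n$. It is either the codimension of the discontinuities or a degree of connectedness of the values (Definition 2.1). For compact convex approximations, the number of operators needed in the worst case turns out to be

$$k(n,m,c)=\begin{cases}1&\text{if } c\ge m,\\ \min\{2,\lceil n/c\rceil\}&\text{if } c=m-1,\\ \lceil n/c\rceil&\text{if } c\le m-2.\end{cases}$$

For instance, with discontinuities of codimension two, one operator suffices for two objectives and two suffice for three objectives. Four objectives may need $\lceil n/2\rceil$.

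The rest of this section fixes the terminology. Section 2 proves a version of the necessary condition for continuous families of directions. Section 3 derives the upper bounds from it. Section 4 constructs the matching examples, including those for unbounded approximations and for the Pareto cone.

We write $C^*$ for the positive polar cone, $M^*$ for the adjoint of $M\in L(X,Y)$, $A_\infty$ for the recession cone of $A$, and $\mathcal H^d$ for the $d$-dimensional Hausdorff measure. For $x_0\in S$, the contingent cone $T=T(S,x_0)$ is the closed convex cone generated by $S-x_0$. A polyhedron means a metric space homeomorphic to a finite simplicial complex. Fix $e\in\operatorname{int}C$ and put

$$\Lambda=\{b\in C^*\mid\langle b,e\rangle=1\},\qquad \xi(y)=\max_{b\in\Lambda}\langle b,y\rangle,\qquad L=\max_{b\in\Lambda}\|b\|.$$

The set $\Lambda$ is compact and convex. The function $\xi$ is sublinear and $L$-Lipschitz, and $\xi(y+te)=\xi(y)+t$. Moreover, $\xi(y)<0$ exactly when $y\in-\operatorname{int}C$, and $\xi(y)\le0$ exactly when $y\in-C$.

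Let $y_0\in F(x_0)$. The pair $(x_0,y_0)$ is a local weak efficient solution, written $(x_0,y_0)\in\mathrm{LWE(P)}$, if $\xi(y-y_0)\ge0$ for all $y\in F(x)$ and all $x\in S$ near $x_0$. Our examples will satisfy, at $(x_0,y_0)=(0,0)$ and for some $\eta>0$,

$$F(0)=\{0\},\qquad \xi(y)\ge\eta\|x\|\quad\text{for all }x\in S,\ y\in F(x).\tag{1}$$

This implies firm efficiency of order 1, the strongest notion of efficiency in [11].

**Definition 1.1** [11]. A set $A\subseteq L(X,Y)$ is a (first-order) *approximation* of $F$ at $(x_0,y_0)$ if $F$ has a selection $f$ with

$$\operatorname{dist}\big(f(x)-y_0,\,A(x-x_0)\big)=o(\|x-x_0\|)\quad\text{as }x\to x_0,\ x\neq x_0.\tag{2}$$

It is a *strong approximation* if this estimate holds uniformly for all $y\in F(x)$ in place of $f(x)$.

Put $\widehat A=\operatorname{cl}A\cup(A_\infty\setminus\{0\})$. In finite dimensions, Theorem 3.1 of [11] says that if $(x_0,y_0)\in\mathrm{LWE(P)}$ and $A$ is an approximation, then for each $v\in T$ there is $M\in\widehat A$ with $Mv\notin-\operatorname{int}C$.

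**Definition 1.2.** The number $\kappa(A)$ is the least $k$ for which there are $M_1,\dots,M_k\in\widehat A$ such that

$$\text{for each }v\in T\text{ there is } i \text{ with } M_iv\notin-\operatorname{int}C.\tag{3}$$

If there is no such $k$, then $\kappa(A)=\infty$.

**Lemma 1.1.** A nonempty compact convex set $H\subseteq X$ misses $T^*$ if and only if some $v\in T$ has $\langle h,v\rangle<0$ for all $h\in H$. Consequently, (3) is equivalent to the multiplier rule

$$\sum_{i=1}^k t_iM_i^*b_i\in T^*\quad\text{for some } b_i\in\Lambda \text{ and } t_i\ge0 \text{ with } \sum_{i=1}^k t_i=1.\tag{4}$$

**Proof.** The first assertion follows from strong separation and $T^{**}=T$. For the second, take $H=\operatorname{co}\bigcup_iM_i^*\Lambda$. □

Thus $\kappa(A)=1$ is the usual Fritz John rule.

## 2. Approximations with partial continuity

A nonempty space is $(c-2)$-connected if every continuous map into it from a sphere of dimension $0,\dots,c-2$ extends to the ball. This is no restriction for $c=1$, and is path connectedness for $c=2$.

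**Definition 2.1.** Let $A$ be an approximation of $F$ at $(x_0,y_0)$ and let $1\le c\le n$.

(i) Condition $(D_c)$, for $c\ge2$, means that $F$ has a selection $f:S\to Y$ satisfying (2) whose set of discontinuity points is $\mathcal H^{n-c+1}$-null. Condition $(D_1)$ imposes nothing.

(ii) Condition $(V_c)$ means that $A$ is a bounded strong approximation and that $F(x)=\varphi(x,G(x))$ on $S$. Here $\varphi:S\times\mathbb R^l\to Y$ is continuous, $G:S\to2^{\mathbb R^l}$ is upper semicontinuous (usc), and each $G(x)$ is a compact $(c-2)$-connected neighborhood retract in $\mathbb R^l$.

**Remark 2.1**

(i) Condition $(D_c)$ allows any discontinuity set of dimension $n-c$. Condition $(V_c)$ holds for every $c$ if $F$ is usc with compact convex values and $A$ is a bounded strong approximation.

(ii) The closed convex hull of an approximation is again an approximation. Without convexity, continuity does not help. Indeed, let $S=X$ and let $a_0,\dots,a_n$ be the vertices of a simplex with $0$ in its interior. The Lipschitz map $x\mapsto(\max_i\langle a_i,x\rangle)e$ is approximated at $0$ by the $n+1$ operators $\langle a_i,\cdot\rangle e$, and (3) needs all of them.

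The next lemma is a standard graph approximation argument, see [5, 13]. We include the proof for completeness.

**Lemma 2.1.** Let $K$ be a polyhedron of dimension at most $c-1$, and let $G:K\to2^{\mathbb R^l}$ be usc with values as in $(V_c)$. Put

$$O_r(z)=\{a\in\mathbb R^l\mid\operatorname{dist}(a,G(z'))<r\text{ for some }z'\in K\text{ with }d(z,z')<r\}.$$

For each $\varepsilon>0$ there is a continuous $q:K\to\mathbb R^l$ with $q(z)\in O_\varepsilon(z)$ for all $z$.

**Proof.** Fix $r>0$. For each $w\in K$, upper semicontinuity and a neighborhood retraction give $\delta_w\in(0,r)$ such that $O_{2\delta_w}(w)$ can be deformed into $G(w)$ within the $r$-neighborhood of $G(w)$. Cover $K$ by finitely many open balls with centers $w$ and radii $\delta_w$, and let $r'$ be the least radius.

If $d(z,w)<\delta_w$ for one of these centers, then $O_{r'}(z)\subseteq O_{2\delta_w}(w)$, and $O_r(z)$ contains the $r$-neighborhood of $G(w)$. Hence, for every $z$, each map from a sphere of dimension at most $c-2$ into $O_{r'}(z)$ extends to a map from the ball into $O_r(z)$.

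Put $r_{c-1}=\varepsilon/2$ and $r_{j-1}=r_j'/2$. Triangulate $K$ with simplices of diameter less than $r_0$, and choose a point $z_\sigma$ in each simplex $\sigma$. We define $q$ by induction so that $q(\sigma)\subseteq O_{r_j}(z_\sigma)$ for each $j$-simplex. At a vertex $z$, take any $q(z)\in G(z)$. The boundary of a $j$-simplex $\sigma$ is already mapped into $O_{2r_{j-1}}(z_\sigma)=O_{r_j'}(z_\sigma)$, so the required extension exists. Finally, $O_{r_j}(z_\sigma)\subseteq O_\varepsilon(z)$ for $z\in\sigma$. □

Conditions $(D_c)$ and $(V_c)$ enter the upper bounds only through the following lemma.

**Lemma 2.2.** Let $(x_0,y_0)\in\mathrm{LWE(P)}$ and let $A$ be a closed convex approximation satisfying $(D_c)$ or $(V_c)$. Let $K$ be a polyhedron of dimension at most $c-1$, let $u:K\to T$ be continuous, and let $\varepsilon>0$. Then there is a continuous $M:K\to A$ with

$$\xi\big(M(z)u(z)\big)\ge-\varepsilon\big(1+\|M(z)\|\big)\quad\text{for all }z\in K.$$

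**Proof.** Assume $(x_0,y_0)=(0,0)$ and put $\eta=\varepsilon/(4L)$. The sets $t^{-1}\operatorname{int}S$ increase as $t\to0^+$. Their union $T_0$ is open, convex and dense in $T$. Using a fine triangulation of $K$, choose $u_1:K\to T_0$, affine on each simplex, with $\|u_1-u\|<\eta$. Choose $\rho\in(0,\eta)$ such that the closed $\rho$-neighborhood $W$ of $u_1(K)$ lies in $T_0$.

Fix $t>0$ so small that $tW\subseteq S$, that $\xi\ge0$ on $F(tW)$, and that

$$\operatorname{dist}(y/t,Aw)<\eta\quad\text{for all }w\in W\setminus\{0\}.$$

Here $y=f(tw)$ under $(D_c)$, and $y$ is any point of $F(tw)$ under $(V_c)$.

Under $(D_c)$ with $c\ge2$, let $Z$ consist of $0$ and the discontinuity points of $f$. Otherwise let $Z=\{0\}$. In both cases $\mathcal H^{n-c+1}(Z)=0$.

For a simplex $\sigma$, the set $u_1(\sigma)$ lies in an affine subspace of dimension $c-1$. Let $\pi$ be the orthogonal projection along it onto a subspace of dimension $n-c+1$. If $t(u_1(\sigma)+a)$ meets $Z$, then $\pi a$ lies in a fixed translate of the null set $\pi(Z/t)$. By Fubini's theorem, these vectors $a$ form a null set in $X$. We can therefore choose $\|a\|<\rho$ such that $w(z)=u_1(z)+a$ satisfies $tw(z)\notin Z$ for all $z\in K$. Note that $\|w-u\|<2\eta$.

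There is now a continuous $g:K\to Y$ with

$$\xi(g(z))\ge-L\eta,\qquad\operatorname{dist}\big(g(z),Aw(z)\big)<3\eta.\tag{5}$$

Under $(D_c)$, take $g(z)=f(tw(z))/t$. This is continuous also for $c=1$, since $K$ is then finite.

Under $(V_c)$, apply Lemma 2.1 to $z\mapsto G(tw(z))$ and take $g(z)=\varphi(tw(z),q(z))/t$. If the approximation $q$ is fine enough, uniform continuity on compact sets gives, for each $z$, a point $z'$ with

$$\operatorname{dist}\big(g(z),F(tw(z'))/t\big)<\eta,\qquad \sup_{M\in A}\|M\|\,\|w(z)-w(z')\|<\eta.$$

This implies (5).

For each $z$, some $M\in A$ satisfies $\|Mw(z)-g(z)\|<3\eta$. This condition is open in $z$ and convex in $M$, so a partition of unity gives a continuous choice $M(z)\in A$. Then

$$\xi(M(z)u(z))\ge-4L\eta-2L\eta\|M(z)\|\ge-\varepsilon(1+\|M(z)\|).\qquad\square$$

## 3. First-order optimality conditions with few operators

**Theorem 3.1 (Necessary condition).** Let $(x_0,y_0)\in\mathrm{LWE(P)}$ and $1\le c\le n$. Let $A$ be a closed convex approximation of $F$ at $(x_0,y_0)$ satisfying $(D_c)$ or $(V_c)$. Then

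(i) $\kappa(A)\le\lceil n/c\rceil$;

(ii) $\kappa(A)\le2$ if $c\ge m-1$;

(iii) $\kappa(A)=1$ if $c\ge m$ and $A$ contains no line;

(iv) $\kappa(A)\le m-c+1$ if $C=\mathbb R^m_+$ and $c<m$.

In particular, $\kappa(A)\le k(n,m,c)$ if $A$ is bounded.

The proof of (i) splits a barycentric subdivision into subcomplexes of small dimension, a device familiar from the theory of widths [6]. The fixed point step in (ii)–(iv) is that of the Gale–Nikaido–Debreu lemma [2].

**Proof.** (i) Put $k=\lceil n/c\rceil$ and suppose that $\kappa(A)>k$. Let $\Sigma$ be the unit sphere of $X$, and put $\nu(M)=M/(1+\|M\|)$. The set $\Omega=\operatorname{cl}\nu(A)$ is compact and consists of positive multiples of elements of $\widehat A$.

For each $\omega\in\Omega^k$ there is therefore $v\in T$ with $\xi(\omega_iv)<0$ for all $i$. This condition is open in $\omega$ and convex in $v$, and it excludes $v=0$. A partition of unity, normalization and compactness give a continuous $v:\Omega^k\to T\cap\Sigma$ and $\gamma>0$ such that

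$$\xi\big(\omega_iv(\omega)\big)\le-\gamma\quad\text{for all }\omega\text{ and }i.\tag{6}$$

Take $0<\varepsilon<\gamma/(1+L)$. Triangulate $\Sigma$ with simplices of diameter less than $\varepsilon$ and pass to the barycentric subdivision. Color each vertex by the dimension of the simplex of which it is the barycenter. There are $n$ colors, and no simplex repeats a color. Divide the colors into $k$ groups of at most $c$ colors each. The vertices colored from group $i$ span a subcomplex $K_i$ of dimension at most $c-1$.

Let $E_i$ be the set of points of $\Sigma$ whose barycentric coordinates at the vertices of $K_i$ add up to at least $1/k$. These closed sets cover $\Sigma$. Discarding the other coordinates and renormalizing defines a continuous map $r_i:E_i\to K_i$ with $\|r_i(x)-x\|<\varepsilon$.

Apply Lemma 2.2 on $K_i$, with $u$ the metric projection $\mathrm{pr}_T$ onto $T$, to obtain $N_i:K_i\to A$. By Tietze's theorem followed by the metric projection onto $A$, extend $N_i\circ r_i$ to a continuous $\Phi_i:\Sigma\to A$. The set $A_0=\operatorname{co}\bigcup_i\Phi_i(\Sigma)$ is compact and convex. Brouwer's theorem on $A_0^k$ gives $M_1,\dots,M_k$ such that

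$$M_i=\Phi_i(x)\ \text{ for all } i,\qquad\text{where }x=v\big(\nu(M_1),\dots,\nu(M_k)\big).$$

Choose $i$ with $x\in E_i$. Then $M_i=N_i(r_i(x))$. Also $\|x-\mathrm{pr}_T\,r_i(x)\|<\varepsilon$, because $x\in T$. Hence

$$\xi(M_ix)\ge-\varepsilon(1+\|M_i\|)-L\varepsilon\|M_i\|>-\gamma(1+\|M_i\|),$$

which contradicts (6).

(ii)–(iv) If $A$ contains a line with direction $N$, then $N$ and $-N$ belong to $\widehat A$ and satisfy (3). So $\kappa(A)\le2$, which gives (ii) and (iv) in this case. Assume from now on that $A$ contains no line.

The closed convex cone $\mathcal K$ generated by $\{1\}\times A$ is then pointed. Choose a linear functional $\ell$ with $\ell(s,M)\ge s+\|M\|$ on $\mathcal K$, and put

$$A'=\{M\mid(s,M)\in\mathcal K\text{ and }\ell(s,M)=1\text{ for some }s\}.$$

This set is compact and convex, and consists of positive multiples of elements of $\widehat A$. The function $h(v,b)=\max_{M\in A'}\langle b,Mv\rangle$ is continuous, and convex in each variable.

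Let $k$ be the asserted bound. There is an affine map $\pi$ on $\Lambda$ such that $K=\pi(\Lambda)$ has dimension at most $c-1$ and each fiber $\Lambda_z=\{b\in\Lambda\mid\pi b=z\}$ is the convex hull of $k$ points. Indeed, $\Lambda$ lies in a hyperplane of $Y$, and we take

- in (ii), the projection along one direction of this hyperplane;
- in (iii), the identity;
- in (iv), with $e=(1,\dots,1)$, the projection onto the first $c-1$ coordinates.

Suppose that $\kappa(A)>k$, and let $\Lambda_z=\operatorname{co}\{b_1,\dots,b_k\}$. Since $A'$ is convex, each point of $\operatorname{co}\bigcup_i\{M^*b_i\mid M\in A'\}$ is a sum of the form in (4). By Lemma 1.1 this compact convex set misses $T^*$, and so some $v_z\in T$ satisfies $h(v_z,\cdot)<0$ on $\Lambda_z$. Scale $v_z$ so that $h(v_z,\cdot)<-1$ there. By compactness of $\Lambda$, the same inequality holds on all nearby fibers. A partition of unity gives a continuous $u:K\to T$ with

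$$h(u(z),b)<-1\quad\text{for all }z\in K,\ b\in\Lambda_z.$$

The compact convex set $K$ is homeomorphic to a simplex. Apply Lemma 2.2 with $\varepsilon=1$, and put $y(z)=M(z)u(z)/\ell(1,M(z))$. Then $y$ is continuous, $y(z)\in A'u(z)$, and $\xi(y(z))\ge-1$. The multifunction

$$z\mapsto\pi\big(\{b\in\Lambda\mid\langle b,y(z)\rangle=\xi(y(z))\}\big)$$

is usc on $K$ with nonempty compact convex values. By Kakutani's theorem there are $z\in K$ and $b\in\Lambda_z$ with

$$\xi(y(z))=\langle b,y(z)\rangle\le h(u(z),b)<-1,$$

a contradiction. □

## 4. Lower bounds

Call $(S,F,A)$ a *model of index $c$* if

- $S$ is a closed convex cone with nonempty interior, $\operatorname{dom}F=S$, and $A$ is compact and convex;
- $F(x)\subseteq Ax$ and $\xi\ge0$ on $F(x)$ for all $x\in S$;
- $(V_c)$ holds at $(0,0)$;
- $F$ has a selection whose discontinuities lie in finitely many smooth images of manifolds of dimension at most $n-c$.

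In a model, $(0,0)\in\mathrm{LWE(P)}$, $T=S$, and $(D_c)$ holds.

**Lemma 4.1.** Every model in $n_0$ variables yields, for each $n\ge n_0$, a model in $n$ variables that has the same index, satisfies (1), and has at least the same value of $\kappa$. Its constraint set is $S\times\mathbb R^{n-n_0}$.

**Proof.** First add variables on which neither $F$ nor the operators depend. This preserves the model properties and $\kappa$. Then replace $F(x)$ by $F(x)+\eta\|x\|e$, and $A$ by

$$A_\eta=\{M+\langle q,\cdot\rangle e\mid M\in A,\ \|q\|\le\eta\}.$$

For every $\eta>0$ this is a model satisfying (1). If $\kappa(A)>s\ge1$, the continuous function

$$(M_1,\dots,M_s)\mapsto\min_{v\in T,\ \|v\|\le1}\ \max_i\xi(M_iv)$$

is negative on the compact set $A^s$. It is therefore less than $-\eta$ for small $\eta$, and then $\kappa(A_\eta)>s$. □

Let $\Delta=\{\theta\in\mathbb R^n_+\mid\sum_i\theta_i=1\}$, and let $\Delta_c$ be the set of points of $\Delta$ with at most $c$ nonzero coordinates. The main example rests on the following fact.

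**Lemma 4.2.** Let $s\ge1$ and $sc<n$. There are a continuous $\psi:\Delta_c\to\mathbb R^c$ and a point $p\in\Delta$ with positive coordinates such that

$$p\text{ is not in the convex hull of the union of any }s\text{ fibers of }\psi.\tag{7}$$

**Proof.** Let $\mathcal P$ be the space of polynomial maps $\mathbb R^n\to\mathbb R^c$ of degree at most $n-1$, and put $D=\dim\mathcal P$. By interpolation, the values of a map in $\mathcal P$ at $r\le n$ distinct points can be prescribed arbitrarily.

Fix $r\le n$, relatively open faces $\sigma_1,\dots,\sigma_r$ of $\Delta_c$, and a partition of $\{1,\dots,r\}$ into $s'\le s$ classes. Consider all tuples $(\psi,\theta^1,\dots,\theta^r,\lambda)$ in which

- the points $\theta^j\in\sigma_j$ are distinct;
- $\psi\in\mathcal P$, and $\psi(\theta^j)$ depends only on the class of $j$;
- $\lambda\in\mathbb R^r$ and $\sum_j\lambda_j=1$.

For given points $\theta^j$, these are $c(r-s')$ independent linear conditions on $\psi$. The tuples therefore form a smooth manifold of dimension at most

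$$r(c-1)+D-c(r-s')+(r-1)=D+cs'-1\le D+n-2.$$

The smooth map sending a tuple to $(\psi,\sum_j\lambda_j\theta^j)$ takes values in $\mathcal P\times\operatorname{aff}\Delta$, which has dimension $D+n-1$. Its image is thus a null set.

There are finitely many choices of $r$, the faces and the partition. Choose $(\psi,p)$ outside all the images, with $p$ in the relative interior of $\Delta$. If (7) failed, Carathéodory's theorem would express $p$ through at most $n$ distinct points lying in at most $s$ fibers. Then $(\psi,p)$ would belong to one of the images. □

In the next two theorems, $C$ is the Lorentz cone $\{(y_1,y')\in\mathbb R\times\mathbb R^{m-1}\mid y_1\ge\|y'\|\}$ and $e=(1,0)$. Thus $\Lambda=\{(1,\beta)\mid\|\beta\|\le1\}$ and $\xi(y)=y_1+\|y'\|$.

**Theorem 4.1 (Bounded approximations).** Let $C$ be the Lorentz cone, $S=X$, $m\ge2$ and $1\le c\le n$. There is a multifunction $F$ satisfying (1), with a compact convex strong approximation $A$ at $(0,0)$, such that both $(D_c)$ and $(V_c)$ hold and

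$$\kappa(A)=k(n,m,c).$$

**Proof.** By Theorem 3.1 and Lemma 4.1, it suffices to find an unconstrained model of index $c$, in at most $n$ variables, with $\kappa\ge k(n,m,c)$. If $k(n,m,c)=1$, take $F\equiv\{0\}$ and $A=\{0\}$.

Otherwise $c<n$. Put $s=k(n,m,c)-1$. We first choose a point $p\in\Delta$ with positive coordinates and a continuous map $\psi$, from $\Delta_c$ into the unit sphere of $\mathbb R^{m-1}$, for which (7) holds.

- If $c\le m-2$, then $sc<n$. Use Lemma 4.2, followed by an embedding of $\mathbb R^c$ into this sphere.
- If $c=m-1$, then $s=1$ and we may assume $n=m$. Now $\Delta_c$ is the relative boundary of $\Delta$. Let $\psi$ be a homeomorphism onto the sphere, and let $p$ be the barycenter.

For $\theta\in\Delta_c$ and $x\in X$, define

$$M_\theta x=\big(\langle\theta,x\rangle,\ \langle p,x\rangle\psi(\theta)\big),\qquad A=\operatorname{co}\{M_\theta\mid\theta\in\Delta_c\},$$

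$$G(x)=\{\theta\in\Delta_c\mid\theta_i=0\text{ whenever }x_i<\langle p,x\rangle\},\qquad F(x)=\{M_\theta x\mid\theta\in G(x)\}.$$

*Efficiency and $(V_c)$.* The set $A$ is compact and convex, and $F(x)\subseteq Ax$. For $\theta\in G(x)$ we have $\langle\theta,x\rangle\ge\langle p,x\rangle$, so

$$\xi(M_\theta x)=\langle\theta,x\rangle+|\langle p,x\rangle|\ge0.$$

The multifunction $G$ has closed graph and values in a compact set, so it is usc. Each $G(x)$ is the $(c-1)$-skeleton of a nonempty face of $\Delta$. It is therefore a compact $(c-2)$-connected neighborhood retract.

*A selection.* Order the coordinates of $x$ as $x_{[1]}\ge\dots\ge x_{[n]}$. The closed set $Z=\{x\mid x_{[1]}=x_{[c+1]}\}$ lies in finitely many subspaces of dimension $n-c$. Put $\mu(x)=\max\{\langle p,x\rangle,x_{[c+1]}\}$. Outside $Z$ we have $x_{[1]}>\mu(x)$, since $p$ has positive coordinates. Hence

$$\theta_i(x)=\frac{(x_i-\mu(x))_+}{\sum_j(x_j-\mu(x))_+}$$

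defines a continuous selection of $G$ on $X\setminus Z$. On $Z$, choose $\theta(x)\in G(x)$ arbitrarily. Then $x\mapsto M_{\theta(x)}x$ is a selection of $F$ that is continuous outside $Z$. So we have a model of index $c$.

*The number of operators.* Suppose that $\kappa(A)\le s$. Since $T^*=\{0\}$, Lemma 1.1 gives $\sum_{i=1}^s t_iM_i^*(1,\beta_i)=0$, with $M_i\in A$, $\|\beta_i\|\le1$ and convex weights $t_i$. Write each $M_i$ as a convex combination of operators $M_{\theta^{ij}}$. After omitting zero terms we obtain

$$\sum_{i,j}\lambda_{ij}\Big(\theta^{ij}+\langle\beta_i,\psi(\theta^{ij})\rangle\,p\Big)=0,\qquad\lambda_{ij}>0,\quad\sum_{i,j}\lambda_{ij}=1.\tag{8}$$

Adding the coordinates in (8) gives

$$\sum_{i,j}\lambda_{ij}\big(1+\langle\beta_i,\psi(\theta^{ij})\rangle\big)=0.$$

Every term is nonnegative, so every term vanishes. This forces $\psi(\theta^{ij})=-\beta_i$, and the points $\theta^{ij}$ lie in at most $s$ fibers of $\psi$. But (8) now reads $p=\sum\lambda_{ij}\theta^{ij}$, contradicting (7). □

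**Example 4.1.** Take $n=2$, $c=s=1$ and $p=(\frac12,\frac12)$. Let $\psi$ take the values $\pm\beta$ at the two points of $\Delta_1$, where $\beta\in\mathbb R^{m-1}$ is a unit vector. Then (7) holds, and the construction gives

$$M_1x=\big(x_1,\tfrac12(x_1+x_2)\beta\big),\qquad M_2x=\big(x_2,-\tfrac12(x_1+x_2)\beta\big).$$

Here $\xi(M_ix)\ge0$ whenever $x_i=\max\{x_1,x_2\}$. Yet each operator of the segment $A=[M_1,M_2]$ maps some vector into $-\operatorname{int}C$.

Unbounded approximations are used throughout [11]. The next theorem shows that lines must be excluded in Theorem 3.1 (iii).

**Theorem 4.2 (Unbounded approximations).** Let $C$ be the Lorentz cone, $S=X$ and $m,n\ge2$. There is a single-valued map satisfying (1), continuous outside one line, that has a closed convex approximation with $\kappa=2$.

Consequently, over all ordering cones and all closed convex approximations satisfying $(D_c)$ at a local weak efficient solution, the largest value of $\kappa$ is $\max\{2,k(n,m,c)\}$ for $c<n$, and is $1$ for $c=n$.

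**Proof.** Start from Example 4.1. As in the proof of Lemma 4.1, choose $\eta>0$ with $\kappa(A_\eta)>1$. Write the points of $X$ as $(x,x')\in\mathbb R^2\times\mathbb R^{n-2}$, and let $Z$ be the line $x_1=x_2$, $x'=0$. Put $\lambda=1$ on $Z$, and elsewhere put

$$\lambda(x,x')=\frac12+\frac{x_1-x_2}{2(|x_1-x_2|+\|x'\|)}.$$

Define

$$g=\lambda M_1x+(1-\lambda)M_2x,\qquad f=g+\big(\max\{0,-\xi(g)\}+\eta\|(x,x')\|\big)e,$$

$$\widetilde A=\{(x,x')\mapsto Mx+\langle q,x'\rangle e\mid M\in A_\eta,\ q\in\mathbb R^{n-2}\}.$$

The map $f$ is continuous outside $Z$ and satisfies (1). The set $\widetilde A$ is closed and convex.

We have $f(x,x')\in\widetilde A(x,x')$ everywhere. If $x'\ne0$, this holds because $\langle q,x'\rangle$ can be any real number. If $x'=0$, then $\xi(g)\ge0$, so $f=g+\eta\|x\|e\in A_\eta x$.

Each element of $\widetilde A$ maps some vector $(v,0)$ into $-\operatorname{int}C$. Each nonzero element of $\widetilde A_\infty$ has the form $\langle q,x'\rangle e$ and maps $(0,-q)$ into $-\operatorname{int}C$. Hence $\kappa(\widetilde A)\ge2$. Condition $(D_c)$ holds for every $c<n$, so Theorem 3.1 (i) with $c=n-1$ gives equality. The last assertion follows from this example and Theorems 3.1 and 4.1. □

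A different construction works for every pointed ordering cone.

**Theorem 4.3 (Pointed cones).** Let $C$ be pointed, $1\le c<m$ and $n\ge m(m+1)/2$. There is a model of index $c$ in $n$ variables that satisfies (1) and has $\kappa(A)\ge m-c+1$. For $C=\mathbb R^m_+$, the bound of Theorem 3.1 (iv) is therefore attained.

**Proof.** By Lemma 4.1 we may disregard (1) and take $n=m(m+1)/2$. Identify $X$ with the symmetric $m\times m$ matrices, and put

$$S=\{Q\mid0\preceq cQ\preceq(\operatorname{tr}Q)I\}.$$

This closed convex cone has $I$ in its interior. For $Q\in S$, no eigenvalue exceeds $\operatorname{tr}Q/c$. The eigenvalues other than the $c-1$ largest thus add up to at least $\operatorname{tr}Q/c$, and the $c$-th largest is at least $\operatorname{tr}Q/(cm)$.

Put $\delta=1/(2cm)$. Let $Q_+$ and $Q_-$ be the positive and negative parts of $Q-\delta(\operatorname{tr}Q)I$. They depend continuously on $Q$, and $Q_+$ has rank at least $c$ for $Q\in S\setminus\{0\}$.

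Since $C$ is pointed, there is $d\in\operatorname{int}C^*$. The half-space $\langle d,y\rangle\ge0$ meets $-C$ only at $0$. Hence $\xi(y)\ge\alpha\|y\|$ on this half-space, for some $\alpha>0$. Define

$$M_wQ=Qw-\alpha\delta(\operatorname{tr}Q)e,\qquad A=\{M_w\mid w\in\mathbb R^m,\ \|w\|\le1\},$$

and, for $Q\in S$,

$$G(Q)=\{w\in\ker Q_-\mid\|w\|=1,\ \langle d,Qw\rangle\ge0\},\qquad F(Q)=\{M_wQ\mid w\in G(Q)\}.$$

*Efficiency and $(V_c)$.* The set $A$ is compact and convex. For $w\in G(Q)$ we have $\|Qw\|\ge\delta\operatorname{tr}Q$, so $\xi(M_wQ)\ge0$. The multifunction $G$ is bounded with closed graph, hence usc. Its values are spheres or closed hemispheres of dimension at least $c-1$, so $(V_c)$ holds.

*A selection.* Where $Q_+d\ne0$, the vector $Q_+d/\|Q_+d\|$ depends continuously on $Q$. It lies in $G(Q)$, because $Q_-Q_+=0$ and $QQ_+\succeq0$. Elsewhere, select arbitrarily.

If $Q_+d=0$, then $Q$ has a $c$-dimensional invariant subspace $E\subseteq d^\perp$. The pairs $(E,Q)$ with this property form a vector bundle over the Grassmannian of $c$-dimensional subspaces of $d^\perp$. The base has dimension $c(m-1-c)$ and the fibers have dimension $n-c(m-c)$. The discontinuities thus lie in a smooth image of a manifold of dimension $n-c$.

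*The number of operators.* Given $w_1,\dots,w_{m-c}$, let $Q$ be the orthogonal projection onto a $c$-dimensional subspace orthogonal to all of them. Then $Q\in S=T$, and $M_{w_i}Q=-\alpha\delta c\,e\in-\operatorname{int}C$ for every $i$. Hence $\kappa(A)>m-c$. □

**Remark 4.1**

(i) For given $n$ and $c$, the bound $\lceil n/c\rceil$ is also attained for the Pareto cone when there are sufficiently many objectives. Take the example of Theorem 4.1 with $m=c+2$, and put $R=\max_{M\in A}\|M\|$. Let $b_1,\dots,b_N$ be an $\eta/(2R)$-net in $\Lambda$, and let $\Pi y=(\langle b_i,y\rangle)_{i\le N}$. Then $\Pi F$ satisfies (1) for $\mathbb R^N_+$ with constant $\eta/2$, and $\Pi A$ inherits $(D_c)$ and $(V_c)$. Since $\Pi$ maps $-\operatorname{int}C$ into $-\operatorname{int}\mathbb R^N_+$, we get $\kappa(\Pi A)\ge\kappa(A)$.

(ii) The lower bounds carry over to the second-order condition in Theorem 4.1 (ii) (a) of [11]. There, for a fixed critical direction $v$, the pair $(M,N)$ depends on a second-order tangent vector $w$. Add one unused variable to the example of Theorem 4.1, and let $v$ be its coordinate vector. Then $(A,\{0\})$ is a second-order strong approximation, $Av=\{0\}$, and every $w$ is a second-order tangent vector. So $k(n,m,c)$ pairs are needed for this single direction.

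In summary, for convex approximations in finite dimensions and convex constraint sets with nonempty interior, the necessary condition of [11] can be strengthened to the multiplier rule (4), with the numbers of operators given in Theorem 3.1. The bounds valid for all ordering cones cannot be lowered for any $n$, $m$ and $c$, even at firm efficient solutions of unconstrained problems. For the Pareto cone with $c<m$, the bound $\min\{m-c+1,\lceil n/c\rceil\}$ is attained when $n\ge m(m+1)/2$, and also when $m$ is sufficiently large in terms of $n$. We have not determined the exact value for this cone in the remaining range.

## References

[1] BÁRÁNY, I., KARASEV, R. Notes about the Carathéodory number. *Discrete and Computational Geometry*, **48** (2012), 783-792.

[2] DEBREU, G. *Theory of Value*, Wiley, New York, 1959.

[3] FERNÁNDEZ, L. A. On the limits of the Lagrange multiplier rule. *SIAM Review*, **39** (1997), 292-297.

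[4] GADHI, N. A., ICHATOUHANE, A. Optimality conditions in set-valued optimization using approximations as generalized derivatives. *Control and Cybernetics*, **51** (2022), 425-444.

[5] GÓRNIEWICZ, L., GRANAS, A., KRYSZEWSKI, W. On the homotopy method in the fixed point index theory of multi-valued mappings of compact absolute neighborhood retracts. *Journal of Mathematical Analysis and Applications*, **161** (1991), 457-473.

[6] GROMOV, M. Width and related invariants of Riemannian manifolds. *Astérisque*, **163-164** (1988), 93-109.

[7] HALKIN, H. Interior mapping theorem with set-valued derivatives. *Journal d'Analyse Mathématique*, **30** (1976), 200-207.

[8] HALKIN, H. Mathematical programming without differentiability. *Calculus of Variations and Control Theory* (Russell, D. L. ed.), Academic Press, New York, 1976.

[9] JOURANI, A., THIBAULT, L. Approximations and metric regularity in mathematical programming in Banach space. *Mathematics of Operations Research*, **18** (1993), 390-401.

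[10] KHANH, P. Q., TUAN, N. D. First and second-order approximations as derivatives of mappings in optimality conditions for nonsmooth vector optimization. *Applied Mathematics and Optimization*, **58** (2008), 147-166.

[11] KHANH, P. Q., TUAN, N. D. Optimality conditions without continuity in multivalued optimization using approximations as generalized derivatives. *Topics in Nonconvex Optimization* (Mishra, S. K. ed.), Springer, New York, 2011.

[12] KHANH, P. Q., TUNG, N. M. First and second-order optimality conditions without differentiability in multivalued vector optimization. *Positivity*, **19** (2015), 817-841.

[13] MAS-COLELL, A. A note on a theorem of F. Browder. *Mathematical Programming*, **6** (1974), 229-233.

[14] SUSSMANN, H. J. Generalized differentials, variational generators, and the maximum principle with state constraints. *Nonlinear and Optimal Control Theory*, Lecture Notes in Mathematics 1932, Springer, Berlin, 2008.
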